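# Instance-Wise Sample Complexity of Data-Driven Moving Horizon Estimators for Contractive Linear Systems with Sparse State Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how many offline samples are needed to reproduce the model-based moving horizon estimator (MHE) of an unknown linear system whose state is measured only at widely spaced instants. The state matrix is an invertible strict contraction, the input and noises are white isotropic Gaussian with known variances, and the learned estimator is linear and time-invariant. For a fixed number of outputs, the existing $\mathcal O(N^{-1/2})$ guarantee starts at a sample size exponential in the state dimension $n$. We replace it by an explicit learning curve for each system. One algorithm attains the curve, and a two-point lower bound matches it under periodic sampling, up to a constant in accuracy and a polynomial factor in sample size. In one range of sample sizes, the lower bound needs an extra condition on the state covariance.

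We then draw a single-input single-output system at random with a prescribed state covariance, subject to that condition and a nondegeneracy condition. If the arrival weight differs from the process-noise weight, every learner needs $e^{\Omega(n)}$ data to reach a constant accuracy, with probability tending to one. If the weights agree, polynomially many samples suffice for every system in the class, up to an error exponentially small in the horizon.

## I. Introduction

An MHE estimates the state by fitting a model to a sliding window of data, with an arrival cost summarizing the past [2]. When the model is unknown, the estimator must be learned from a recorded trajectory. In many plants, that record contains all inputs and outputs but only occasional laboratory measurements of the state.

Existing guarantees can be grouped by the state information they use. Input-output data determine a Kalman filter only up to a change of coordinates [3], while a densely sampled state allows a robustly stable MHE [4]. Between these cases, occasional state samples have been used to learn Kalman filters offline [5] and online [6].

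The closest work is that of Duan, He, Lv, and Wen [1]. They propose a data-driven MHE (DDMHE) that uses $N$ sparse state samples, and they state an $\mathcal O(N^{-1/2})$ bound on its distance from the model-based MHE (MBMHE). Their sample requirement is at least of order $1/(\mu\varepsilon^2)$, where $\varepsilon$ is the accuracy and $\mu$ is the smallest eigenvalue of the finite-horizon observability Gramian. For contractive systems with few outputs, $\mu$ is always exponentially small in $n$.

Lower bounds are known mainly for identification, either with a measured state [7], [8] or from input-output data [9], [10]. The impossibility result in [6] likewise assumes that no state is measured. These results do not settle the present problem. For example, the construction in [9] moves $B$ along a nearly unobservable direction, but state samples reveal $B$ through their correlation with the preceding input. Moreover, a parameter that is hard to identify need not affect the estimator.

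This paper determines how far the sample requirement of [1] can be reduced. Under the model of Section II, it makes three contributions.

1. We define a learning curve $\psi$ from a Gramian of the data on both sides of a state sample. A single algorithm attains it without an observability assumption (**Algorithm 1**, **Theorem 1**).

2. For widely spaced state samples, we prove a lower bound given by the same curve, system by system. One range of sample sizes requires a covariance condition (**Theorem 2**).

3. For a family of random systems with prescribed state covariance, we prove that exponentially many data are necessary for every arrival weight but one (**Theorem 3**). For the remaining weight, the cost is polynomial down to an exponentially small error (**Theorem 4**).

The lower bounds rest on one observation. The state can be rotated at every step, along directions almost uncorrelated with all past and future inputs and outputs, without noticeably changing the law of the record. The MBMHE, however, may place part of its estimate in those directions.

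*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. TV denotes total variation distance. The relations $\lesssim$, $\gtrsim$, and $\asymp$ hold up to positive constants, in the semidefinite order for matrices. These constants, and $c,c_1,c_2,\ldots$, depend only on the quantities $\rho,\beta,\alpha,\sigma_\chi,m,p$ introduced below. They never depend on $n$, the horizon, or the amount of data.

## II. Problem Formulation

### A. System Description

Consider the system $\Sigma=(A,B,C)$ given by
$$x_{k+1}=Ax_k+Bu_k+\omega_k,\qquad y_k=Cx_k+\nu_k, \tag{1}$$
where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $y_k\in\mathbb R^p$, and $n\ge2$. The sequences $u,\omega,\nu$ are independent, white, centered, isotropic, and Gaussian, with known positive variances. By rescaling $u,x,y$, we take all three covariances to be identities. Write $z_k=(u_k^\top,y_k^\top)^\top$, and fix $\rho\in(0,1)$ and $\beta>1$.

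**Assumption 1.** The singular values of $A$ lie in $[\beta^{-1},\rho]$, $\|B\|\le\beta$, and $\beta^{-1}\le\|C\|\le\beta$.

Let $\mathcal C$ denote the class of such systems. All trajectories are stationary. The state covariance $P\asymp I$ satisfies
$$APA^\top=Z,\qquad Z\triangleq P-I-BB^\top. \tag{2}$$
As in covariance assignment [11], the matrices $A$ solving (2) for given $P$ and $B$ are
$$A=Z^{1/2}UP^{-1/2},\qquad U\in O(n). \tag{3}$$
The next assumption puts all of them in $\mathcal C$. It is used only where stated.

**Assumption 2.** $\beta^{-2}\|P\|I\preceq Z\preceq\rho^2\lambda_{\min}(P)I$.

### B. Data Collection

The offline record consists of $z_1,\ldots,z_T$ and $N\ge2$ state samples
$$\bar x_i=x_{h_i}+\chi_i,\qquad 1\le h_1<\cdots<h_N\le T.$$
The errors $\chi_i\sim\mathcal N(0,\sigma_\chi^2I)$ are independent of each other and of the trajectory, and $\sigma_\chi\ge0$ is known. The instants $h_i$ are deterministic. Following [1], their spacing exceeds the estimation horizon $L$:
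$$h_{i+1}-h_i\ge\Delta>L\ge n.$$
In particular, $N\Delta\le2T$.

### C. Problem Statement

Let $G$ stack $C,CA,\ldots,CA^L$. Let $F$ be the $(L+1)\times L$ block matrix, indexed from zero, with blocks $F_{ij}=CA^{i-j-1}$ for $i>j$ and zero otherwise. Set $H=F(I_L\otimes B)$ and $\Omega=(I+FF^\top)^{-1}$. The MBMHE of [1], [2], with arrival weight $\alpha>0$, is
$$\hat x_k=J(A\hat x_{k-1}+Bu_{k-1})+K(y_{[k,k+L]}-Hu_{[k,k+L-1]}), \tag{4}$$
where
$$J=\alpha(\alpha I+G^\top\Omega G)^{-1},\qquad K=\alpha^{-1}JG^\top\Omega.$$
Our $\alpha$ equals $\alpha\sigma_\omega^2$ in the units of [1]. Thus $\alpha=1$ means that the arrival and process-noise weights agree.

Since $\|JA\|\le\rho$, the steady state of (4) is $\hat x_k=\Theta\mathbf z_k$, where $\mathbf z_k=(z_{k+j})_{j\le L}$ and $\Theta$ is a square-summable array. A *learner* is any measurable, possibly randomized, map from the record to a square-summable array $\hat\Theta$. Its performance gap is
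$$\operatorname{gap}=\mathbb E\big[\,\|\hat\Theta\mathbf z_k-\hat x_k\|\ \big|\ \hat\Theta\,\big],$$
evaluated on an independent online trajectory of (1). The DDMHE has this form whenever its recursion is stable, and its gap is the quantity in [1, Theorem 2].

**Problem 1.** For each $\Sigma$, determine the gap achievable from a record of a given size.

## III. Estimator Design

Write $R_k=\mathbb E[x_0z_k^\top]=[R^u_k,R^y_k]$. For $j\ge0$, we have $R^u_j=0$ and
$$R^u_{-j-1}=A^jB,\qquad R^y_{-j}=A^jPC^\top,\qquad R^y_j=P(A^\top)^jC^\top. \tag{5}$$
Let $\mathcal R$ be the block row of all $R^u_k$ with $k\le-1$ and all $R^y_k$ with $k\in\mathbb Z$. Form $\mathcal R^+$ from it by the replacements
$$R^u_k\mapsto R^u_{k-1},\qquad R^y_k\mapsto\begin{cases}R^y_{k-1},&k\le0,\\ ZP^{-1}R^y_{k-1},&k\ge1.\end{cases}$$
Equations (2) and (5) give $A\mathcal R=\mathcal R^+$. By (3), this reads
$$UP^{-1/2}\mathcal R=Z^{-1/2}\mathcal R^+. \tag{6}$$
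The equations at negative lags are of the extended Yule–Walker type [12]. Everything in (6) except $U$ can be estimated from isolated state samples.

> **Algorithm 1.** Two-sided data-driven MHE.
>
> **Input:** the record, $\alpha$, $L$, $\sigma_\chi$, $\rho$. Set $\ell=\lceil\log N/\log(1/\rho)\rceil$.
>
> 1. Compute $\hat P=\frac1N\sum_i\bar x_i\bar x_i^\top-\sigma_\chi^2I$, and $\hat R_k=\frac1N\sum_i\bar x_iz_{h_i+k}^\top$ for $-\ell-1\le k\le\ell$.
> 2. Set $B_*=\hat R^u_{-1}$, $C_*=(\hat P^{-1}\hat R^y_0)^\top$, and $\hat Z=\hat P-I-B_*B_*^\top$. Form $\hat{\mathcal R}$ and $\hat{\mathcal R}^+$ from these estimates, keeping the blocks with $|k|\le\ell$.
> 3. Choose $U_*\in O(n)$ to minimize $\|U\hat P^{-1/2}\hat{\mathcal R}-\hat Z^{-1/2}\hat{\mathcal R}^+\|_F$ subject to $\|\hat Z^{1/2}U\hat P^{-1/2}\|\le(1+\rho)/2$. Set $A_*=\hat Z^{1/2}U_*\hat P^{-1/2}$.
>
> **Output:** the estimator (4) of $(A_*,B_*,C_*)$, or zero if a step is undefined.

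**Remark 1.** Under Assumption 2, the constraint in step 3 is inactive on the event of Theorem 1. The step is then an orthogonal Procrustes problem, solved by one singular value decomposition [13]. Without Assumption 2, we make no claim about its computational cost.

**Remark 2.** The subtraction in step 1 matters. In our data model, regressing $y_{[h_i,h_i+L]}$ on $\bar x_i$ and the inputs, as in [1], estimates $GP(P+\sigma_\chi^2I)^{-1}$ instead of $G$. Our proofs use no result of [1].

## IV. Performance Analysis

### A. An Achievable Learning Curve

Define the two-sided Gramian and the normalized covariance of the MBMHE estimate by
$$W=P^{-1/2}\mathcal R\mathcal R^\top P^{-1/2},\qquad S=P^{-1/2}\operatorname{Cov}(\hat x_k)P^{-1/2}.$$
Let $\gamma_1\le\cdots\le\gamma_n$ be the eigenvalues of $W$, with orthonormal eigenvectors $v_i$, and put $s_i=v_i^\top Sv_i$. The *learning curve* is
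$$\psi(M)=\bigg(\sum_{i=1}^n\frac{s_i}{1+M\bar\gamma_i}\bigg)^{1/2}, \tag{7}$$
where $\bar\gamma_i=\gamma_i$, except that $\bar\gamma_1=\gamma_2$ when $M\gamma_1>1$.

Here $\gamma_i$ measures how visible the direction $v_i$ is in the record, and $s_i$ measures how much the MBMHE uses it. The exception arises because $n-1$ columns of an orthogonal matrix determine the last one up to sign. The same effect appears in the perturbation theory of the Procrustes problem [14].

Both bounds below compare $\Sigma$ with the systems
$$\Sigma_V=(A_V,B,C),\qquad A_V=AP^{1/2}VP^{-1/2},\qquad V\in O(n).$$
A subscript $V$ marks quantities belonging to $\Sigma_V$. Put
$$\eta(V)=\|(V-I)W^{1/2}\|_F,\qquad \delta(V)=\|(V-I)S^{1/2}\|_F.$$

**Proposition 1.** *Let $\Sigma\in\mathcal C$ and $V\in O(n)$. Then $\Sigma_V$ is stable, has state covariance $P$, and satisfies $\|G_V-G\|_F\lesssim\eta(V)$. If also $\Sigma_V\in\mathcal C$, then*
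$$\delta(V)\lesssim\|\Theta_V-\Theta\|_F+\sqrt L\,\eta(V), \tag{8}$$
*and the laws of the two records satisfy*
$$\mathrm{TV}^2\lesssim T\big(\eta(V)^2+\Delta\rho^{2\Delta}\|V-I\|_F^2\big). \tag{9}$$

Section VII-B contains the proof.

**Theorem 1.** *Let $\Sigma\in\mathcal C$, $\theta\in(0,1)$, and $d=Ln^2\log^2(nN/\theta)$. Suppose that $h_1>\ell+1$ and $h_N+\ell\le T$. There is a constant $c_1$ such that, if $N\ge c_1d$, Algorithm 1 satisfies*
$$\operatorname{gap}\lesssim\psi\big(N/(c_1d)\big)$$
*with probability at least $1-\theta$.*

The proof is in Section VII-C.

**Remark 3.** The bound in [1] depends on $\mu=\lambda_{\min}\big(\sum_{j<L}(A^\top)^jC^\top CA^j\big)$. Some unit vector is annihilated by $CA^j$ for all $j<\lfloor(n-1)/p\rfloor$. Hence $\mu\lesssim\rho^{2\lfloor(n-1)/p\rfloor}$ throughout $\mathcal C$.

On the other hand, (5) and $P\succeq I$ give $\gamma_1\ge\mu$, and $\operatorname{tr}S\lesssim1$. Thus $\psi(M)\lesssim(\mu M)^{-1/2}$, so Theorem 1 recovers the dependence on $\mu$ and $\varepsilon$ in [1] up to logarithms.

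### B. A Matching Lower Bound

A learner that always returns the MBMHE of $\Sigma$ has zero gap at $\Sigma$. A lower bound for an individual system must therefore involve an alternative system.

**Theorem 2.** *There is a constant $c_2$ with the following property. Let $\Sigma\in\mathcal C$, with the singular values of $A$ in $[2\beta^{-1},\rho^2]$. Let $M\ge c_2nT$ satisfy*
$$\Delta\rho^{2\Delta}\le\gamma_1+1/M. \tag{10}$$
*If $M\gamma_1\le1<M\gamma_2$, suppose also that Assumption 2 holds. Then there is $\Sigma'\in\mathcal C$ such that every learner has*
$$\operatorname{gap}\gtrsim\psi(M)$$
*with probability at least $1/3$ under at least one of $\Sigma$ and $\Sigma'$. Here $\psi$ is the curve of $\Sigma$.*

The proof is in Section VII-D. Every invertible strict contraction meets the singular value condition for suitable $\rho$ and $\beta$. For $M=c_2nT$, condition (10) holds once $\Delta$ exceeds a constant multiple of $\log T$.

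For periodic sampling with $T\asymp N\Delta$, the arguments of $\psi$ in Theorems 1 and 2 differ by a factor of order $n\Delta d$. This factor does not involve $\mu$ or any $\gamma_i$.

### C. The Role of the Arrival Weight

We next show that exponential cost is typical among the systems (3).

**Theorem 3.** *Let $m=p=1$ and $\alpha\ne1$. For each $n$, fix $P\succ0$, $B$, and $C$ such that $Z=P-I-BB^\top$ satisfies Assumption 2, $\|B\|,\|C\|\le\beta$, and*
$$\operatorname{dist}\big(C^\top,\operatorname{span}\{B,PC^\top\}\big)\ge\beta^{-1}. \tag{11}$$
*Draw $A$ from (3) with $U$ Haar distributed. Then $\Sigma\in\mathcal C$, and $(C,A)$ is almost surely observable. There is $c>0$ such that, if $T\le e^{cn}$, every sequence of learners satisfies*
$$\mathbb P(\operatorname{gap}\ge c)\to1\qquad(n\to\infty).$$
*The probability is over $U$, the record, and the learner. The result holds even if $\sigma_\chi=0$ and the learners know $P$, $B$, and $C$.*

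**Theorem 4.** *If $\alpha=1$, every $\Sigma\in\mathcal C$ satisfies $\psi(M)\lesssim\sqrt{n/M}+\rho^L$. Under the conditions of Theorem 1, Algorithm 1 therefore achieves*
$$\operatorname{gap}\lesssim\sqrt{nd/N}+\rho^L$$
*with probability at least $1-\theta$.*

The proofs are in Sections VII-E and VII-F. Since $\|\hat x_k\|_{L^2}\asymp1$, Theorem 3 says that no learner improves on the zero estimator's gap by more than a constant factor until the record is exponentially long. Thus the exponential threshold in [1] cannot in general be removed when $\alpha\ne1$. When $\alpha=1$, it can be removed at all accuracies above the order $\rho^L$.

**Remark 4.** The obstruction comes from sparse sampling. With $N$ pairs of consecutive states, $A=\mathbb E[x_1x_0^\top]P^{-1}$ could be estimated directly, and Lemma 2 below would give a polynomial bound for every $\alpha$. Also, Theorems 2 and 3 concern the distance to the MBMHE, which is the criterion of [1]. They do not assert that a small state estimation error is hard to achieve.

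## V. Examples

Both examples are analytical. Let $e_i$ denote the standard basis vectors.

*A hard family.* For $n\ge3$, take
$$Z=\operatorname{diag}(\tfrac14,\tfrac12,\ldots,\tfrac12),\quad B=\tfrac12e_3,\quad C=(e_1+e_2)^\top,\quad P=I+BB^\top+Z.$$
The eigenvalues of $P$ lie in $[5/4,7/4]$, and the distance in (11) is $1/\sqrt{61}$. Theorem 3 applies with $\rho=2/3$ and $\beta=8$. The exponential cost therefore occurs although $A$ and $P$ are uniformly well conditioned and noise excites every coordinate.

*A cube-root improvement.* Let $3$ divide $n$, and index the coordinates modulo $n$. Take $Ae_i=\frac12e_{i+1}$, $B=e_{n/3}$, and $C=e_0^\top$. Then $P$ and $W$ are diagonal, and $\mu\asymp4^{-n}$.

The three sequences in (5) move forward from $n/3$, forward from $0$, and backward from $0$. They reach every coordinate within $n/3$ steps, and coordinate $2n/3$ requires that many. Hence $\gamma_1\asymp\mu^{1/3}$. For every $\alpha$, Theorem 1 reaches accuracy $\varepsilon\le1$ once $N/d$ exceeds a constant multiple of $\mu^{-1/3}\varepsilon^{-2}$.

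## VI. Conclusion

For contractive Gaussian systems with widely spaced state samples, we have bounded the cost of reproducing the MBMHE from both sides by the curve (7), under the conditions of Theorems 1 and 2. For the random systems of Theorem 3, this cost is exponential unless the arrival and process-noise weights agree. We have not determined the best exponent or the best polynomial factors. Noncontractive systems, and online estimators that are nonlinear or continue to adapt, are not covered.

## VII. Appendix

### A. Three Auxiliary Lemmas

**Lemma 1.** *Let $\Sigma\in\mathcal C$.*

*(a) Every finite set of distinct coordinates of $(x_k,u_k,y_k)_{k\in\mathbb Z}$ has covariance $\asymp I$. The covariance $Q$ of the record also satisfies $Q\asymp I$.*

*(b) $\operatorname{gap}\asymp\|\hat\Theta-\Theta\|_F$ and $\operatorname{Cov}(\hat x_k)\asymp\Theta\Theta^\top$.*

*(c) $\|\Theta\|\asymp\|\Theta\|_F\asymp1$, $\|\mathcal R\|_F\lesssim1$, and $\psi(M)\gtrsim M^{-1/2}$ for $M\ge1$.*

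*(d) The records of two systems in $\mathcal C$ satisfy $\mathrm{TV}\lesssim\|Q'-Q\|_F$.*

*Proof.* (a) On a finite interval, $(x,u,y)$ is a linear image of the initial state and $(u,\omega,\nu)$. This map has bounded norm because $\|A\|\le\rho$. Its inverse, read off from (1), also has bounded norm. Passing to a principal submatrix and adding the covariance of the $\chi_i$ preserve the bounds.

(b) This follows from (a) and the inequality $\|X\|_{L^2}/\sqrt3\le\mathbb E\|X\|\le\|X\|_{L^2}$ for centered Gaussian vectors.

(c) Geometric decay bounds $\|G\|_F$, $\|F\|$, $\|H\|$, and $\|\mathcal R\|_F$. Hence $\Omega\asymp I$, $J\asymp I$, $\|K\|_F\lesssim1$, and $\|K\|\gtrsim\|C\|$. Recursion (4) gives $\|\hat x_k\|_{L^2}\lesssim1$, so $\|\Theta\|_F\lesssim1$.

Let $\phi_j$ be the coefficient of $y_{k+j}$ in $\hat x_k$, and let $K_j$ be the $j$-th block column of $K$. Then
$$\phi_j=JA\phi_{j+1}+K_j\quad(0\le j\le L),\qquad\phi_{L+1}=0. \tag{12}$$
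Thus $\|K\|\le2\|\Theta\|$. The last claim follows from $\operatorname{tr}S\asymp1$ and $\gamma_n\lesssim1$.

(d) The two Kullback–Leibler divergences sum to $\frac12\operatorname{tr}[Q^{-1}(Q'-Q)Q'^{-1}(Q'-Q)]$. Apply (a) and Pinsker's inequality. $\square$

**Lemma 2.** *Let $\Sigma\in\mathcal C$, and let $\Sigma'$ satisfy $\|A'\|\le(1+\rho)/2$ and $\|B'\|,\|C'\|\le2\beta$. Put*
$$a=\|(A'-A)P^{1/2}S^{1/2}\|_F,\qquad r=\sqrt L\,(\|G'-G\|_F+\|B'-B\|_F).$$
*Then $\|\Theta'-\Theta\|_F\lesssim a+r$ and $a\lesssim\|\Theta'-\Theta\|_F+r$.*

*Proof.* Summing over block diagonals gives $\|F'-F\|\le\sqrt L\|G'-G\|_F$. The identity $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$ then yields
$$\|\Omega'-\Omega\|+\|J'-J\|+\|K'-K\|_F+\|K'H'-KH\|_F\lesssim r.$$
Run both estimators on the same trajectory of $\Sigma$. Their difference $\tilde x_k$ is stationary and satisfies
$$\tilde x_k-J'A'\tilde x_{k-1}=J'(A'-A)\hat x_{k-1}+r_k,\qquad\|r_k\|_{L^2}\lesssim r.$$
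Since $\|J'A'\|\le(1+\rho)/2$, the left side has $L^2$ norm $\asymp\|\tilde x_k\|_{L^2}\asymp\|\Theta'-\Theta\|_F$. Since $J'\asymp I$, the first term on the right has $L^2$ norm $\asymp a$. $\square$

The next lemma is the standard conditioning property of Haar matrices, used for example in [15].

**Lemma 3.** *Let $U$ be Haar distributed on $O(n)$. Reveal finitely many vectors $Uf$ or $U^\top f$, each $f$ being determined by the earlier answers. The answers specify $U$ on a subspace $\mathcal D$. Given the answers, the restriction of $U$ to $\mathcal D^\perp$ is a uniform isometry onto $(U\mathcal D)^\perp$.*

*Proof.* Use induction on the number of queries. After its known component is removed, a query asks for the image or preimage of one vector under a uniform isometry. That answer is uniform on the corresponding sphere. By invariance under the orthogonal maps fixing the queried vector, the remaining restriction is again uniform. $\square$

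### B. Proof of Proposition 1

Put $\tilde A=P^{-1/2}AP^{1/2}$, $\tilde B=P^{-1/2}B$, $\tilde C=CP^{1/2}$, and $E=V-I$. By (2), $\tilde A\tilde A^\top\preceq I-P^{-1}$. Hence $\tilde A$ and $\tilde A_V=\tilde AV$ have norm at most $1-c$, and $A_V$ is stable. Since $A_VPA_V^\top=Z$, its state covariance is $P$.

The blocks of $P^{-1/2}\mathcal R$ are
$$\tilde A^j\tilde B,\quad\tilde A^j\tilde C^\top\quad(j\ge0),\qquad(\tilde A^\top)^j\tilde C^\top\quad(j\ge1). \tag{13}$$
Telescoping gives
$$\tilde A_V^j-\tilde A^j=\sum_{i=0}^{j-1}\tilde A_V^{j-1-i}\tilde AE\tilde A^i,\qquad(\tilde A_V^\top)^j-(\tilde A^\top)^j=\sum_{i=0}^{j-1}(\tilde A_V^\top)^{j-1-i}E^\top(\tilde A^\top)^{i+1}.$$
Also, $E^\top E=EE^\top$ and $\|EP^{-1/2}\mathcal R\|_F=\eta(V)$. Young's convolution inequality, applied to each sequence in (13), gives
$$\|\mathcal R_V-\mathcal R\|_F\lesssim\eta(V). \tag{14}$$
Since $CA^j=(R^y_j)^\top P^{-1}$, the bound on $G_V-G$ follows.

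Next, $(A_V-A)P^{1/2}=AP^{1/2}E$, and the singular values of $AP^{1/2}$ are $\asymp1$. Thus $a\asymp\delta(V)$ in Lemma 2, which proves (8).

Finally, consider $Q_V-Q$. Its input-input blocks vanish. The other blocks involving $z$ are, up to transposition, of the form $R_{V,k}-R_k$ or $C(R_{V,k}-R_k)$, and each lag occurs $\mathcal O(T)$ times. By (14), they contribute $\lesssim T\eta(V)^2$ to $\|Q_V-Q\|_F^2$.

The diagonal state-state blocks vanish. The remaining state-state blocks contribute at most
$$2N\sum_{j\ge\Delta}\|(A_V^j-A^j)P\|_F^2\lesssim N\|E\|_F^2\sum_{j\ge\Delta}j^2\rho^{2j}\lesssim N\Delta^2\rho^{2\Delta}\|E\|_F^2.$$
Now (9) follows from $N\Delta\le2T$ and Lemma 1(d). $\square$

### C. Proof of Theorem 1

Put $M=N/(c_1d)\ge1$ and $\epsilon=\sqrt{d/(LN)}=(c_1LM)^{-1/2}$. The implied constants below do not depend on $c_1$, which we take sufficiently large.

*Step 1: moments.* Each entry estimated in step 1 of the algorithm has error $N^{-1}(a^\top b-\mathbb E\,a^\top b)$. Here $a,b\in\mathbb R^N$ are jointly Gaussian, with covariances $\lesssim I$ by Lemma 1(a).

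By [16, Lemma 1], a centered Gaussian vector $g$ with covariance $Q_g$ satisfies
$$\big|\|g\|^2-\mathbb E\|g\|^2\big|\le2\|Q_g\|_F\sqrt t+2\|Q_g\|t$$
with probability at least $1-2e^{-t}$. Apply this to $a\pm b$ for each of the $q\lesssim n(n+\ell)$ entries, with $t=\log(4q/\theta)$. With probability at least $1-\theta$, the total Frobenius error of $\hat P$ and all the $\hat R_k$ is $\lesssim\epsilon$. We work on this event.

*Step 2: the fitted model.* The matrix inverse and square root are Lipschitz on symmetric matrices with spectrum in a fixed compact subinterval of $(0,\infty)$. Moreover, $P,Z\asymp I$, and the omitted blocks of $\mathcal R$ and $\mathcal R^+$ have Frobenius norm $\lesssim\rho^\ell\le\epsilon$.

After padding with zeros, $\hat P^{-1/2}\hat{\mathcal R}$ and $\hat Z^{-1/2}\hat{\mathcal R}^+$ are therefore within $\mathcal O(\epsilon)$ of their population values in Frobenius norm. So are $B_*$ and $C_*$.

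The true $U$ is feasible in step 3 of the algorithm, and by (6) its cost is $\lesssim\epsilon$. Optimality of $U_*$ gives $\|(U_*-U)P^{-1/2}\mathcal R\|_F\lesssim\epsilon$. Thus $V=U^\top U_*$ satisfies
$$\eta(V)\lesssim\epsilon,\qquad\|A_*-A_V\|\lesssim\epsilon.$$
In particular, $\eta(V)^2\le1/M$.

The powers of $A_*$ and $A_V$ decay geometrically, so $\|G_*-G_V\|_F\lesssim\epsilon$. Proposition 1 and Lemmas 1(b) and 2 now give
$$\operatorname{gap}\lesssim\delta(V)+\sqrt L\,\epsilon\lesssim\delta(V)+M^{-1/2}. \tag{15}$$

*Step 3: the curve.* With $E=V-I$, we have $\sum_i\gamma_i\|Ev_i\|^2\le1/M$. If $M\gamma_1>1$, then $\|Ev_1\|<1$, so $b=v_1^\top Vv_1$ is positive. In that case, orthogonality of $V$ gives
$$\|Ev_1\|^2=2(1-b)\le2(1-b^2)=2\sum_{i\ge2}(v_1^\top Ev_i)^2\le\frac2{M\gamma_2}.$$
In all cases, $\bar W=\sum_i\bar\gamma_iv_iv_i^\top$ therefore satisfies $\|E\bar W^{1/2}\|_F^2\le3/M$. Since $\|E\|\le2$,
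$$\delta(V)^2\le\|E(I+M\bar W)^{1/2}\|^2\operatorname{tr}\big(S(I+M\bar W)^{-1}\big)\le7\psi(M)^2.$$
Combining this with (15) and Lemma 1(c) proves the theorem. $\square$

### D. Proof of Theorem 2

We construct two alternatives and apply Le Cam's two-point method to the more distant one.

*First alternative.* Fix a small constant $\vartheta\in(0,1]$. Let $V_0$ rotate the planes $\operatorname{span}\{v_{i-1},v_i\}$ with $i$ even, and let $V_1$ rotate those with $i\ge3$ odd. Each fixes the remaining eigenvectors. Choose the angles so that, on the plane with index $i$,
$$(V-I)^\top(V-I)=\frac{\vartheta^2}{1+M\gamma_i}I.$$
Then $\|A_V-A\|\lesssim\vartheta$, so the singular value margin puts both systems in $\mathcal C$. If $M\gamma_1\le1<M\gamma_2$, add the candidate $V_2=I-2v_1v_1^\top$. Its system belongs to $\mathcal C$ by Assumption 2.

Every candidate satisfies $\eta(V)^2\le2n/M$ and $\|V-I\|_F^2\le2n$. Moreover,
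$$\delta(V_0)^2+\delta(V_1)^2\ge\vartheta^2\bigg(\frac{s_1}{1+M\gamma_2}+\sum_{i\ge2}\frac{s_i}{1+M\gamma_i}\bigg).$$
The right side is at least $\vartheta^2\psi(M)^2/2$ if $M\gamma_1>1$ or $M\gamma_2\le1$. In the remaining case, we also have $\delta(V_2)^2=4s_1$. Hence some candidate $V$ has $\delta(V)\gtrsim\psi(M)$.

Since $\gamma_1\|V-I\|_F^2\le\eta(V)^2$, inequalities (9) and (10) give $\mathrm{TV}^2\lesssim nT/M$. Thus $\mathrm{TV}\le1/3$ for large $c_2$. Also, $L\eta(V)^2\lesssim L/T\le2/N$, so (8) gives
$$\psi(M)\lesssim\|\Theta_V-\Theta\|_F+N^{-1/2}. \tag{16}$$

*Second alternative.* Let $O$ rotate, by the angle $cN^{-1/2}$, a plane containing a leading left singular vector of $\Theta$. The system $(OAO^\top,OB,CO^\top)$ belongs to $\mathcal C$, and its MBMHE is $O\Theta$. Lemma 1(c) gives $\|O\Theta-\Theta\|_F\gtrsim N^{-1/2}$.

Its record has the law of the original record with each $\bar x_i$ replaced by $O\bar x_i$. Hence $\|Q'-Q\|_F\le2\|Q\|\sqrt N\|O-I\|_F$, and $\mathrm{TV}\le1/3$ for small $c$.

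*Conclusion.* By (16), one of the two alternatives has $r=\|\Theta'-\Theta\|_F\gtrsim\psi(M)$. The events $\|\hat\Theta-\Theta\|_F<r/2$ and $\|\hat\Theta-\Theta'\|_F<r/2$ are disjoint. Their failure probabilities, under the respective systems, therefore sum to at least $1-\mathrm{TV}\ge2/3$. Lemma 1(b) finishes the proof. $\square$

### E. Proof of Theorem 3

Assumption 2 gives $\Sigma\in\mathcal C$. It also gives $\tilde A=DU$, where $D=P^{-1/2}Z^{1/2}$ has singular values in $[\beta^{-1},\rho]$.

For observability, put $w_0=\tilde C^\top$ and reveal $w_{j+1}=U^\top D^\top w_j$ successively. Suppose that $w_0,\ldots,w_j$ are linearly independent and $j\le n-2$. By Lemma 3, $w_{j+1}$ has a nonzero component with uniform direction in $\{w_1,\ldots,w_j\}^\perp$, a space of dimension at least two. Hence $w_0,\ldots,w_{j+1}$ are almost surely independent, and observability follows by induction.

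By (11), there is a deterministic unit vector $a$ orthogonal to $B$ and $PC^\top$, with $\kappa=Ca\ge\beta^{-1}$. We show that the MBMHE has a component along $a$ that the record cannot resolve. Below, $o_P(1)$ denotes a term tending to zero in probability, in norm, as $n\to\infty$.

*Step 1: moments of $A$.* Put $\tau=n^{-1}\operatorname{tr}(ZP^{-1})\le\rho^2$ and $g_{ij}=CA^i(A^\top)^jC^\top$. We claim that, for fixed indices,
$$g_{ij}=o_P(1)\quad(i\ne j),\qquad a^\top A^i(A^\top)^iC^\top=-\kappa(1-\tau)\tau^{i-1}+o_P(1)\quad(i\ge1). \tag{17}$$

Let $X_j=(A^\top)^j[a,C^\top]$ and $Y_j=Z^{1/2}X_j$, so that $X_{j+1}=P^{-1/2}U^\top Y_j$. Reveal $U^\top Y_0,U^\top Y_1,\ldots$ in order. We show by induction that
$$U^\top Y_j=\Gamma_j\Xi_j+o_P(1),\qquad\Xi_j^\top\Xi_j=Y_j^\top Y_j+o_P(1).$$
Here $\Xi_j\in\mathbb R^{2\times2}$ is determined by the past, and $\Gamma_j\in\mathbb R^{n\times2}$ is independent of the past with i.i.d. $\mathcal N(0,1/n)$ entries.

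The span of $Y_0,\ldots,Y_{j-1}$ has bounded dimension and is independent of $\Gamma_{j-1}$. By the induction hypothesis, the projection of $Y_j$ onto this span is $o_P(1)$; for $j=0$ the span is trivial. Write the rest of $Y_j$ as $O_j\Xi_j$, where $O_j$ is an orthonormal two-frame orthogonal to the span.

By Lemma 3, $U^\top O_j$ is a uniform two-frame in a subspace of codimension at most $2j$. It can be generated by projecting a fresh $\Gamma_j$ onto that subspace and orthonormalizing. These operations change $\Gamma_j$ by $o_P(1)$, which completes the induction.

Chebyshev's inequality now gives $X_i^\top X_{j+1}=o_P(1)$ for $i\le j$, and
$$X_{j+1}^\top X_{j+1}=\frac{\operatorname{tr}P^{-1}}n\,Y_j^\top Y_j+o_P(1),\qquad Y_{j+1}^\top Y_{j+1}=\tau Y_j^\top Y_j+o_P(1).$$
By (2), $n^{-1}\operatorname{tr}P^{-1}=1-\tau+\mathcal O(1/n)$ and $a^\top ZC^\top=-\kappa$. This proves (17). Since $|g_{ij}|\le\beta^2\rho^{i+j}$, it also follows that
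$$\zeta\triangleq\sum_{i\ne j}|g_{ij}|=o_P(1).$$

*Step 2: one coefficient of the MBMHE.* Put $b_j=1+\sum_{i<j}g_{ii}$, which is the $j$-th diagonal entry of $\Omega^{-1}$. Define $\lambda_0,\ldots,\lambda_L$ by
$$b_j\lambda_j+\alpha^{-1}\sum_{i=j}^Lg_{ii}\lambda_i=1,\qquad0\le j\le L. \tag{18}$$
The last equation and the differences of consecutive equations give
$$\lambda_L=\frac1{b_L+g_{LL}/\alpha},\qquad\frac{\lambda_j}{\lambda_{j+1}}=\frac{b_j+g_{jj}}{b_j+g_{jj}/\alpha}.$$
All these ratios lie on the same side of one, so $(\lambda_j)$ is monotone. Since $\sum_jg_{jj}\lesssim1$, we have $\lambda_j\asymp1$. Since $\alpha\ne1$ and $g_{00}\ge\beta^{-2}$,
$$|\lambda_0-\lambda_1|=\lambda_1\frac{g_{00}|\alpha-1|}{\alpha+g_{00}}\gtrsim1. \tag{19}$$

Set $\phi^\circ_j=\alpha^{-1}\sum_{i=j}^L\lambda_iA^{i-j}(A^\top)^iC^\top$ and $\phi^\circ_{L+1}=0$. Let $e_0,\ldots,e_L$ be the standard basis of $\mathbb R^{L+1}$. Then
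$$\alpha(\phi^\circ_j-A\phi^\circ_{j+1})=\lambda_jG^\top e_j,\qquad\lambda_j\Omega^{-1}e_j+G\phi^\circ_j=e_j+r_j,$$
where the second equation defines $r_j$. Entry $j$ of $r_j$ vanishes by (18). Entry $l\ne j$ equals
$$\lambda_j\sum_{s=1}^{\min(l,j)}g_{l-s,j-s}+\alpha^{-1}\sum_{i=j}^L\lambda_ig_{l+i-j,i}.$$
As $l$ varies, each off-diagonal $g_{i'i}$ occurs at most once in each sum. Hence $\|r_j\|\lesssim\zeta$ for all $j$.

Eliminating $\lambda_je_j$ gives $\phi^\circ_j=JA\phi^\circ_{j+1}+K(e_j+r_j)$. Comparison with (12) yields $\|\phi_0-\phi^\circ_0\|\lesssim\zeta$. By (17), geometric decay, and $L\ge n$,
$$a^\top\phi_0=\frac\kappa\alpha\sum_{i=1}^L(1-\tau)\tau^{i-1}(\lambda_0-\lambda_i)+o_P(1).$$
All terms of this sum have the same sign. Therefore (19) implies
$$|a^\top\phi_0|\ge c_3-o_P(1). \tag{20}$$

*Step 3: the unresolved subspace.* Let $s=\lfloor c_4n\rfloor$, with $c_4\le1/8$ chosen below. Let $\mathcal K$ be the span of the vectors in (13) with $j\le s$, and let $\Pi$ project onto $\mathcal K^\perp$. The vector $w=P^{1/2}a$ is orthogonal to $\tilde B$ and $\tilde C^\top$. We claim that
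$$\|(I-\Pi)w\|^2\lesssim s/n+o_P(1), \tag{21}$$
with a constant independent of $c_4$.

To prove this, reveal $U$ afresh in a different order. Start from an orthonormal basis $f_1,\ldots,f_r$ of $\operatorname{span}\{\tilde B,\tilde C^\top\}$, where $r\le2$. For $k=1,\ldots,rs$, reveal $Uf_k$, and let $f_{k+r}$ be the normalized component of $DUf_k$ orthogonal to $f_1,\ldots,f_{k+r-1}$.

By Lemma 3, $f_{k+r}$ is conditionally distributed as $D_kg/\|D_kg\|$. Here $g$ is standard Gaussian, and $D_k$ is $D$ multiplied on each side by a projection, the two coranks summing to at most $4s\le n/2$. Thus $\|D_k\|\le1$, and at least $n/2$ singular values of $D_k$ are at least $\beta^{-1}$. For large $n$, the negative moments of a chi-square variable give
$$\mathbb E[(w^\top f_{k+r})^4\mid\text{past}]\le\big(\mathbb E(w^\top D_kg)^8\big)^{1/2}\big(\mathbb E\|D_kg\|^{-8}\big)^{1/2}\lesssim n^{-2}.$$

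Reveal $U$ on the last $r$ basis vectors as well. It is now known exactly on the span of $\tilde A^j\tilde B$ and $\tilde A^j\tilde C^\top$, $j\le s$. Next, for $j=1,\ldots,s$, reveal
$$U^\top\big(D^\top(\tilde A^\top)^{j-1}\tilde C^\top\big)=(\tilde A^\top)^j\tilde C^\top.$$
Each query adds at most one direction to the known subspace. This direction is uniform in a space of dimension at least $n/2$, so it obeys the same fourth-moment bound. At the end, $U$ is known exactly on $\mathcal K$. Denote the revealed information by $\mathcal F$.

The left side of (21) is thus a sum of at most $3s$ terms, each with conditional mean $\lesssim1/n$ and conditional variance $\lesssim1/n^2$. Chebyshev's inequality for the associated martingale proves (21).

Put $\xi=P^{-1/2}\phi_0$. Both $\|w\|$ and $\|\xi\|$ are $\lesssim1$, and
$$|a^\top\phi_0|=|w^\top\xi|\le\|w\|\|\Pi\xi\|+\|(I-\Pi)w\|\|\xi\|.$$
For small enough $c_4$, (20) and (21) give $\|\Pi\xi\|\ge c_5$ with probability tending to one.

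*Step 4: failure of every learner.* Two orthogonal matrices consistent with $\mathcal F$ produce the same vectors (13) for $j\le s$. They differ by a right factor $V$ that fixes $\mathcal K$ pointwise, so $\eta(V)\lesssim\rho^s$. By (9), their records satisfy
$$\mathrm{TV}^2\lesssim T\rho^{2s}+nT^2\rho^{2n}.$$
If $T\le e^{cn}$ with $c$ small, this bound and $\sqrt L\,\eta(V)$ tend to zero uniformly.

Given $\mathcal F$, let $V$ be the identity on $\mathcal K$ and Haar distributed on $\mathcal K^\perp$, independently of $U$. By Lemma 3, $U$ and $U'=UV$ are conditionally independent and identically distributed. Lemma 1(b) gives
$$\delta(V)\gtrsim\|(V-I)\xi\|=(\sqrt2+o_P(1))\|\Pi\xi\|.$$
By (8), there is $c_6>0$ such that
$$\mathbb P\big(\|\Theta(U)-\Theta(U')\|_F\le2c_6\big)\to0. \tag{22}$$

Now give the learner a record generated by a third conditionally independent copy of $U$. By the total variation bound, this changes $\mathbb P(\|\hat\Theta-\Theta(U)\|_F\le c_6)$ by $o(1)$. In the modified experiment, $\hat\Theta$, $U$, and $U'$ are independent given $\mathcal F$. Put
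$$\pi=\mathbb P\big(\|\hat\Theta-\Theta(U)\|_F\le c_6\mid\mathcal F,\hat\Theta\big).$$
Then $\mathbb E\pi^2$ is the probability that $\hat\Theta$ lies within $c_6$ of both $\Theta(U)$ and $\Theta(U')$. It tends to zero by (22), and hence so does $\mathbb E\pi$. Lemma 1(b) converts this into the stated bound on the gap. $\square$

### F. Proof of Theorem 4

We compare (4) with the smoother $x^{\rm s}_k=\mathbb E[x_k\mid(z_j)_{j\in\mathbb Z}]$. The comparison uses the classical representation of a smoother by a forward recursion driven by future data [17].

Let $\check x_j$ be the conditional mean of $x_0$ given $x_{-1}$, all inputs, and the outputs up to time $j$. Given $x_{-1}$ and the inputs, $x_0\sim\mathcal N(Ax_{-1}+Bu_{-1},I)$, and outputs before time zero carry no further information. Since $\alpha=1$, Gaussian conditioning gives
$$\check x_L=J(Ax_{-1}+Bu_{-1})+K(y_{[0,L]}-Hu_{[0,L-1]}). \tag{23}$$

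Run the Kalman predictor for this conditional model. Let $P_j$ be its error covariances, with $P_0=I$, and let $\Psi_j$ be its error transition matrices. Ignoring the outputs shows that $P_j\preceq(1-\rho^2)^{-1}I$. Since each step adds process noise of covariance $I$,
$$\Psi_jP_j\Psi_j^\top\preceq P_{j+1}-I\preceq\rho^2P_{j+1}.$$
Hence $\|\Psi_{j-1}\cdots\Psi_0\|\lesssim\rho^j$.

The innovation at time $j$ has covariance at least $I$, and its cross-covariance with $x_0$ is $C\Psi_{j-1}\cdots\Psi_0$. Thus $\|\check x_j-\check x_{j-1}\|_{L^2}\lesssim\rho^j$, and $\|\check x_\infty-\check x_L\|_{L^2}\lesssim\rho^L$.

Take conditional expectations in (23) given all $z_j$. The conditional mean of $\check x_\infty$ is $x^{\rm s}_0$. Therefore the stationary process $x^{\rm s}$ satisfies (4) up to an error of $L^2$ norm $\lesssim\rho^L$. Since $\|JA\|\le\rho$,
$$\|\hat x_k-x^{\rm s}_k\|_{L^2}\lesssim\rho^L.$$

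By Lemma 1(a), the covariance operator of $z$ is bounded below, so $\operatorname{Cov}(x^{\rm s}_0)\lesssim\mathcal R\mathcal R^\top$. The variance of $v_i^\top P^{-1/2}x^{\rm s}_0$ is therefore $\lesssim\gamma_i$. Substituting in (7) gives
$$\psi(M)^2\lesssim\sum_{i=1}^n\frac{\gamma_i}{1+M\gamma_i}+\rho^{2L}\le\frac nM+\rho^{2L}.$$
The bound on the gap follows from Theorem 1. $\square$

## References

[1] P. Duan, J. He, Y. Lv, and G. Wen, "Data-driven moving horizon estimators for linear systems with sample complexity analysis," arXiv:2604.08328, 2026.

[2] A. Alessandri, M. Baglietto, and G. Battistelli, "Receding-horizon estimation for discrete-time linear systems," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[3] A. Tsiamis, N. Matni, and G. J. Pappas, "Sample complexity of Kalman filtering for unknown systems," arXiv:1912.12309.

[4] T. M. Wolff, V. G. Lopez, and M. A. Müller, "Robust data-driven moving horizon estimation for linear discrete-time systems," *IEEE Trans. Autom. Control*, vol. 69, 2024.

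[5] P. Duan, T. Liu, Y. Xing, and K. H. Johansson, "Robust data-driven Kalman filtering for unknown linear systems using maximum likelihood optimization," arXiv:2311.18096.

[6] L. Ye, A. Zhang, M. Chi, B. Du, and J. Hu, "Online learning of Kalman filtering: From output to state estimation," arXiv:2603.27159, 2026.

[7] Y. Jedra and A. Proutiere, "Sample complexity lower bounds for linear system identification," arXiv:1903.10343.

[8] A. Tsiamis and G. J. Pappas, "Linear systems can be hard to learn," arXiv:2104.01120.

[9] A. Bakshi, A. Liu, A. Moitra, and M. Yau, "A new approach to learning linear dynamical systems," arXiv:2301.09519.

[10] S. Sun, J. Li, and Y. Mo, "Finite sample performance analysis of MIMO systems identification," arXiv:2310.11790.

[11] R. E. Skelton, T. Iwasaki, and K. M. Grigoriadis, *A Unified Algebraic Approach to Linear Control Design*. Taylor & Francis, 1998.

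[12] B. Chen and P. A. Zadrozny, "An extended Yule–Walker method for estimating a vector autoregressive model with mixed-frequency data," *Advances in Econometrics*, vol. 13, 1998.

[13] P. H. Schönemann, "A generalized solution of the orthogonal Procrustes problem," *Psychometrika*, vol. 31, 1966.

[14] I. Söderkvist, "Perturbation analysis of the orthogonal Procrustes problem," *BIT*, vol. 33, 1993.

[15] S. Rangan, P. Schniter, and A. K. Fletcher, "Vector approximate message passing," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[16] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, vol. 28, 2000.

[17] D. Q. Mayne, "A solution of the smoothing problem for linear dynamic systems," *Automatica*, vol. 4, 1966.
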